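\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\probP}{\mathbb P}
\newcommand{\exP}{\mathbb E}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Smoothed Analysis of the $k$-Swap Neighborhood\\
for Makespan Scheduling on Identical Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A natural local search for \emph{makespan minimization} with $n$ jobs and
$m\ge 2$ identical machines repeatedly performs an improving \emph{$k$-swap},
in which two machines trade at most $k$ jobs in total. For $k\ge 3$, this can
take exponentially many iterations. Rohwedder, Safari and Vredeveld proved that
if the processing times are drawn independently from $[0,1]$ with densities at
most $\phi$, then the expected number of iterations is
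$O(m^2\cdot n^{2k+2}\cdot\log m\cdot\phi)$. We give a short, self-contained
proof of their theorem. It rests on a single lemma: at most $m\cdot n/d$
iterations move a net load of exactly $d$. In the same model, and for arbitrary
initial schedules and choices of improving swaps, the proof gives the stronger
bound $O(m\cdot n^{k+2}\cdot\log m\cdot\phi)$, with a hidden constant that does
not depend on $k$.
\end{abstract}

\section{Introduction}
Local search treats a hard optimization problem by making small changes to a
feasible solution~\cite{aarts}. The permitted changes define a
\emph{neighborhood}, and \emph{iterative improvement} keeps replacing the current
solution by a better neighbor until it arrives at a \emph{local optimum}. Such
procedures are easy to describe and tend to stop quickly, but it is often hard
to prove that they do.

We study this question for the problem $P{\parallel}C_{\max}$, which asks to
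distribute $n$ jobs over $m$ identical machines so that the largest machine
load, the \emph{makespan}, is as small as possible. In the \emph{jump}
neighborhood, used by Finn and Horowitz~\cite{finn}, a single job changes its
machine. Brucker et al.~\cite{brucker1,brucker2} showed that the heuristic of
Finn and Horowitz stops after $O(n^2)$ iterations, and Hurkens and
Vredeveld~\cite{hurkens} gave a matching lower bound. Schuurman and
Vredeveld~\cite{schuurman} analyzed the quality of the local optima for several
neighborhoods, including \emph{swap}, where two jobs may also trade places.
Rohwedder, Safari and Vredeveld~\cite{kswap} studied the more general
\emph{$k$-swap} neighborhood, in which two machines trade at most $k$ jobs in
total. They bounded the number of iterations by $O(n^4)$ for $k=m=2$, and they
constructed improving sequences of length $2^{\Omega(n)}$ for $k\ge3$.

\emph{Smoothed analysis}, due to Spielman and Teng~\cite{spielman}, asks whether
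such bad instances survive random noise. In the \emph{one-step} model of Beier
and V\"ocking~\cite{beier}, the input numbers are independent random variables
whose densities are chosen by an adversary, subject to an upper bound $\phi$.
For processing times in $[0,1]$ drawn in this way, Rohwedder, Safari and
Vredeveld~\cite[Theorem~3.11]{smoothed} proved that the expected number of
$k$-swaps is $O(m^2\cdot n^{2k+2}\cdot\log m\cdot\phi)$. Theirs is the only
earlier proof that we know of. It divides the machines into two classes that
change over time, and the iterations into two types. Runs of the first type are
bounded by following the sorted vector of loads. Iterations of the second type
are bounded through the sum of all pairwise load differences, using a convexity
inequality. The two bounds are then multiplied, and a union bound controls the
smallest net load that any $k$-swap can move.

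Our proof counts each swap separately instead. To count the iterations that move
a net load of $d$, we use as a potential the total idle time of those machines
that are idle for more than $d$. This makes the classes of machines, the types
of iterations, the sorting and the convexity inequality unnecessary. The
potential exploits a known fact: a machine of maximum load that has just given
away a load of $d$ has no room to take a load of $d$ in an improving step.
Versions of this fact underlie \cite[Lemma~3.2]{smoothed} and the two-machine
argument of \cite[Lemma~3.2]{kswap}, where the idea is attributed to Brucker et
al. Potentials that ignore values below a threshold are also familiar from load
balancing; see, e.g., Sauerwald and Sun~\cite{sauerwald}. Our last step, summing
a tail bound up to the number of feasible solutions, is
standard~\cite{englert} and is used in~\cite{smoothed} as well.

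With this potential, we show that for $m\ge2$ identical machines and independent
processing times in $[0,1]$ with densities at most $\phi$, the expected number
of improving $k$-swaps is $O(m\cdot n^{k+2}\cdot\log m\cdot\phi)$. This bound is
polynomial for constant $k$. It implies the theorem of~\cite{smoothed} and
improves it by a factor of $m\cdot n^k$. The proof does not rely on any of the
results cited above.

\section{Preliminaries and Notation}
There are $n$ jobs with processing times $p_1,\dots,p_n\in[0,1]$, and $m\ge2$
identical machines; with one machine, there is nothing to swap. For a set $S$ of
jobs, we write $p(S)=\sum_{j\in S}p_j$. A schedule $(M_1,\dots,M_m)$ lists the
set of jobs on each machine, so there are $m^n$ schedules. Machine $i$ has
\emph{load} $L_i=p(M_i)$, and the makespan is $L_{\max}=\max_i L_i$. We call
$L_{\max}-L_i$ the \emph{idle time} of machine $i$. It lies in $[0,n]$, and the
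machine is \emph{critical} if its idle time is $0$.

Let $k\ge1$. A \emph{$k$-swap} between machines $i\ne i'$ moves a nonempty set
$A\subseteq M_i$ to $i'$ and a possibly empty set $B\subseteq M_{i'}$ to $i$,
where $|A|+|B|\le k$. We call $p(A)-p(B)$ the \emph{transfer} of the swap. As
in~\cite{smoothed}, the swap is \emph{improving} if
\begin{equation}\label{eq:improving}
  i \text{ is critical}\qquad\text{and}\qquad 0<p(A)-p(B)<L_i-L_{i'}.
\end{equation}
These are the swaps that lower the makespan, or keep it and lower the number of
critical machines. Each \emph{iteration} of the local search performs one
improving $k$-swap, and a schedule that admits none is \emph{$k$-swap optimal}.

\section{Smoothed Analysis}
We work in the one-step model: the processing times are independent, and each
$p_j$ has a density $f_j:[0,1]\to[0,\phi]$, where $\phi\ge1$. The initial
schedule and the improving swaps may be chosen in any way, with full knowledge
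of the processing times.

We begin with a deterministic bound on how often one value of the transfer can
occur. The idea is that an improving swap cuts the idle time of machine $i'$
into two pieces, and hands a piece of the length of the transfer to machine $i$.
Apart from this, idle times can only shrink. Hence, a piece of length $d$ never
becomes part of a longer one again.

\begin{lemma}\label{lem:transfer}
Fix $p_1,\dots,p_n\in[0,1]$ and $d>0$. In any sequence of improving $k$-swaps,
at most $\min\{m\cdot n/d,\;m^n\}$ swaps have transfer exactly $d$.
\end{lemma}
\begin{proof}
Define the potential of a schedule by
\[
  \Phi=\sum_{i=1}^m w(L_{\max}-L_i),
  \qquad\text{where}\qquad
  w(x)=\begin{cases} x & \text{if } x>d,\\ 0 & \text{if } 0\le x\le d.\end{cases}
\]
The function $w$ is non-decreasing and satisfies $0\le w(x)\le x$. In
particular, $0\le\Phi\le m\cdot n$.

Consider any improving swap between a critical machine $i$ and a machine $i'$.
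Let $c$ be its transfer, and let $g$ be the idle time of $i'$ before the swap,
so that $0<c<g$ by~\eqref{eq:improving}. The new loads of $i$ and $i'$ are below
the old makespan by $c$ and $g-c$, respectively, so the makespan does not
increase. Thus, the idle times $0$ and $g$ of these two machines become at most
$c$ and at most $g-c$, and no other idle time increases. The new potential
$\Phi'$ therefore satisfies
\[
  \Phi-\Phi'\;\ge\; w(g)-w(c)-w(g-c).
\]
If $g\le d$, all three terms on the right vanish. If $g>d$, the right-hand side
is at least $g-c-(g-c)=0$. So $\Phi$ never increases. If moreover $c=d$, then
$g>d$ and $w(c)=0$, and $\Phi$ decreases by at least $g-(g-d)=d$.

It follows that at most $m\cdot n/d$ swaps have transfer $d$. As these swaps
start from schedules with pairwise different potentials, there are also at most
$m^n$ of them.
\end{proof}

The theorem now follows by applying the lemma to each pair of sets $A$ and $B$,
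and adding up the expectations.

\begin{theorem}\label{thm:main}
Let $m\ge2$ and $k\ge1$, and suppose that $p_1,\dots,p_n$ are independent with
densities $f_1,\dots,f_n:[0,1]\to[0,\phi]$. Let $T$ be the largest number of
iterations performed before a $k$-swap optimal schedule is reached, over all
initial schedules and all choices of improving $k$-swaps. Then
\[
  \exP(T)\;\le\;7\cdot m\cdot n^{k+1}\cdot(1+n\ln m)\cdot\phi
  \;=\;O(m\cdot n^{k+2}\cdot\log m\cdot\phi).
\]
In particular, $\exP(T)=O(m^2\cdot n^{2k+2}\cdot\log m\cdot\phi)$.
\end{theorem}
\begin{proof}
Fix disjoint sets of jobs $A\neq\varnothing$ and $B$ with $|A|+|B|\le k$. Let
$T_{A,B}$ be the largest number of times that a sequence of improving $k$-swaps
can swap $A$, on a critical machine, with $B$. If $T_{A,B}\ge t\ge1$, then
\eqref{eq:improving} and Lemma~\ref{lem:transfer} with $d=p(A)-p(B)$ give
\[
  t\le m^n \qquad\text{and}\qquad 0<p(A)-p(B)\le\frac{m\cdot n}{t}.
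\]
Choose a job $j\in A$ and condition on all the other processing times. The
second condition confines $p_j$ to an interval of length $m\cdot n/t$, so it
holds with probability at most $\phi\cdot m\cdot n/t$. Hence,
\[
  \exP(T_{A,B})=\sum_{t=1}^{m^n}\probP(T_{A,B}\ge t)
  \le\sum_{t=1}^{m^n}\frac{\phi\cdot m\cdot n}{t}
  \le\phi\cdot m\cdot n\cdot(1+n\ln m).
\]
Finally, $T\le\sum_{(A,B)}T_{A,B}$, and the number of pairs $(A,B)$ is at most
\[
  \sum_{s=1}^{k}2^s\binom{n}{s}\le n^k\sum_{s\ge1}\frac{2^s}{s!}
  =(e^2-1)\cdot n^k<7\cdot n^k.
\]
Linearity of expectation completes the proof.
\end{proof}

\end{document}
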